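# Last Iterates of the Perturbed Arrow-Hurwicz Algorithm on Bounded Sets: Unequal Positive Stepsizes and Their Optimal Rate up to Logarithms

Claude

*Autonomous unpublished manuscript*

With equal primal and dual stepsizes, the iterates of the Arrow-Hurwicz algorithm (projected subgradient descent-ascent) may turn around the saddle point forever. We show that on bounded sets a choice of positive stepsizes removes this oscillation, with no averaging, extrapolation or regularization. Consider a convex-concave function with bounded subgradients on bounded closed convex subsets of two separable Hilbert spaces, and noises of bounded variance whose bias is at most of order $N^{-1/2}$. We give explicit deterministic stepsizes, depending on the horizon $N$ and on these bounds only, for which the expected duality gap of the $N$-th iterate is $O(N^{-1/4}\log^{5/4}N)$. The proof rests on an adiabatic inequality for nonsmooth saddle point dynamics.

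In a second part, we prove that no deterministic nonnegative stepsizes do better than $N^{-1/4}$, already for the function $xp$ on a square with Gaussian noises. More precisely, the best attainable product of the primal and dual errors is $N^{-1/2}$ up to logarithms.

When the bias tends to zero and the variance grows sublinearly, suitable positive stepsizes make the gap tend to zero almost surely along a set of iterations of density one. On the same example, no deterministic positive stepsizes achieve this along the whole sequence.

*Key words*: Arrow-Hurwicz Algorithm; Perturbed Subgradient; Last Iterate; Infinite Dimensional Problems; Adiabatic Invariant

*MSC2020 Subject Classification*: Primary: 62L20, 90C47; Secondary: 90C15, 90C25

**1. Introduction** Constrained stochastic optimization problems lead, by duality, to saddle point problems in spaces of feedbacks and prices. The simplest way to solve them goes back to [AHU58]: the decision takes a projected descent step, and the price takes a projected ascent step. The iterate is of interest in its own right, since it is the pair actually in use when the method is run on line or by separate agents.

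Barty, Roy and Strugarek [BRS07] studied this algorithm in Hilbert spaces, under noises with vanishing bias and growing variance. They write it with two stepsize sequences, and then take them equal. Their Theorem 4.1 states that $L(x_k,p^*)$ and $L(x^*,p_k)$ tend to the saddle value, where $(x^*,p^*)$ is a saddle point of $L$. This does not force the iterates to approach a saddle point. For $L(x,p)=xp$ on $[-\frac12,\frac12]^2$, both quantities vanish identically. Without noise and with equal stepsizes, each step either does not decrease the norm or ends on the boundary. A sequence started on the boundary therefore never comes within $\frac12$ of the saddle point. In particular, the weak convergence of the pair mentioned at the end of their proof does not hold in general.

Such oscillations are well documented (see, e.g., [HL17, MPP18]), and the usual remedies change the output or the iteration. One can average the iterates [Bru77, NO09, NJLS09], add an extrapolation step [Kor76, COZ22], or add regularizing or anchoring terms (see [ZLS26, KA26] for recent stochastic results). The work nearest to ours is that of Shugart and Altschuler [SA25], who change only the stepsizes. They obtain convergence for smooth unconstrained problems with exact gradients by using stepsizes which are sometimes negative, and they show that negative stepsizes are necessary in that setting.

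We ask what the algorithm of [BRS07] can achieve with its two positive stepsize sequences left free. For bounded feasible sets and bounded subgradients, we answer this question up to logarithmic factors. With noises of variance $\sigma^2\ge1$ and bias at most $\sigma/\sqrt N$, the best worst-case duality gap of the $N$-th iterate is of order $(\sigma^2/N)^{1/4}$. No smoothness, strict convexity or uniqueness of the solution is needed, and the bounds do not depend on the dimension.

The mechanism can be seen on the example above. Away from the boundary, the iteration never contracts areas, so that only the projection can remove the oscillation. In a first phase, we make the primal stepsize much smaller than the dual one. The orbit becomes a long thin ellipse, which the projection cuts down to an ellipse of size $\varepsilon^2\times1$. In a second phase, we slowly bring the stepsizes back to equality. The area of the orbit is then an adiabatic invariant, in the sense of classical mechanics [Arn89], and the ellipse becomes a disc of radius $\varepsilon$. The main work is to find a substitute for this area which is valid for every nonsmooth convex-concave function, in any dimension, and which withstands noise.

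The paper is organized as follows. Section 2 contains the deterministic lemmas, including the adiabatic inequality. Section 3 gives the stepsizes and the convergence proof, compares the result with earlier ones, and applies it to closed loop problems. Section 4 proves the lower bounds.

## 2. Auxiliary lemmas

The following assumption is in force throughout.

**(H)** *$X$ and $P$ are separable real Hilbert spaces. The sets $X^f\subset X$ and $P^f\subset P$ are nonempty, closed and convex, with diameters at most $1$. The mapping $L:X^f\times P^f\to\mathbb R$ is convex-concave. At every point it has a subgradient in $x$ and a supergradient in $p$ of norms at most $1$.*

The value $1$ is a normalization (see Remark 3.1). Under (H), $L$ is $1$-Lipschitz in each variable and has a saddle point $(x^*,p^*)$ [ET76, Chapter VI]. We write $L^*=L(x^*,p^*)$ and
$$f(x)=\max_{p\in P^f}L(x,p),\qquad d(p)=\min_{x\in X^f}L(x,p),\qquad \operatorname{Gap}(x,p)=f(x)-d(p).$$
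The functions $f$ and $d$ are $1$-Lipschitz. The gap is the sum of the *primal error* $f(x)-L^*\ge0$ and the *dual error* $L^*-d(p)\ge0$. The letter $C$ denotes universal constants, which may change from line to line.

Fix $\varepsilon\in(0,1)$, and set for $t\ge2$
$$\rho(t)=\varepsilon^2t^2,\qquad \|(x,p)\|_t^2=\frac{\|x\|^2}{\rho(t)}+\rho(t)\|p\|^2 .$$
We study the continuous dynamics in which $x$ descends at rate $\rho$ and $p$ ascends at rate $1/\rho$. It is defined by variational inequalities, as in the theory of monotone evolution equations [Bré73].

**Definition 2.1 (Trajectory)** *A trajectory on $[\tau,\infty)$, $\tau\ge2$, is a locally Lipschitz curve $z(t)=(x(t),p(t))$ in $X^f\times P^f$ such that, at almost every $t$, one has $\|x'\|\le\rho$, $\|p'\|\le1/\rho$ and*
$$\langle x',x-u\rangle\le\rho\,\big(L(u,p)-L(x,p)\big)\qquad\forall u\in X^f,\tag{1a}$$
$$\langle p',p-q\rangle\le\rho^{-1}\big(L(x,p)-L(x,q)\big)\qquad\forall q\in P^f.\tag{1b}$$

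**Lemma 2.1** *For every $\tau\ge2$ and every point of $X^f\times P^f$, there is a unique trajectory starting from this point at time $\tau$. Any two trajectories satisfy*
$$\|z(t)-\tilde z(t)\|_t\le\frac t\tau\,\|z(\tau)-\tilde z(\tau)\|_\tau,\qquad t\ge\tau.\tag{2}$$

Proof. Let $a=\frac12\|x-\tilde x\|^2$ and $b=\frac12\|p-\tilde p\|^2$. Write (1) for each trajectory, with the other one as test point. The values of $L$ cancel, and we obtain $a'+\rho^2b'\le0$. Hence $a/\rho^2+b$ is nonincreasing, which is (2). Uniqueness follows.

For existence on $[\tau,T]$, take a uniform grid of mesh $\delta$. On its $k$-th interval, let $\alpha=\int\rho$ and $\beta=\int1/\rho$, and set
$$x_{k+1}=\Pi_{X^f}(x_k-\alpha g_k),\qquad p_{k+1}=\Pi_{P^f}(p_k+\beta h_k),$$
where $g_k,h_k$ are given by (H) at $(x_k,p_k)$. The characterization of the projection yields
$$\langle x_{k+1}-x_k,x_{k+1}-u\rangle\le\alpha\langle g_k,u-x_{k+1}\rangle\le\alpha\big(L(u,p_k)-L(x_k,p_k)+\alpha\big),$$
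and similarly for $p$. The piecewise linear interpolants are thus uniformly Lipschitz, and they satisfy (1) up to an error $O(\delta)$, uniformly in $t,u,q$.

For two meshes $\delta,\tilde\delta$, the first computation gives $a'+\rho^2b'\le O(\delta+\tilde\delta)$. The interpolants therefore converge uniformly as $\delta\to0$. The limit satisfies the speed bounds and (1) in integrated form. It then satisfies them at each point of differentiability. □

Given $\tau\ge2$ and $z=(x,p)$, let $(x(t),p(t))$ be the trajectory starting from $z$ at time $\tau$. We measure its oscillation over one unit of time by
$$V(\tau,z)=\frac12\int_\tau^{\tau+1}\left(c(\tau)\frac{\|x(t)-x\|^2}{\rho(t)}+\rho(t)\|p(t)-p\|^2\right)dt,\qquad c(\tau)=\frac{\rho(\tau+1)}{\rho(\tau)}.$$
Our Lyapunov function is
$$\mathcal A(\tau,z)=\Big(V(\tau,z)+\mu(\tau)\big(f(x)-L^*\big)\Big)^{1/2},\qquad \mu(\tau)=\ln\frac\tau{\tau-1}-\frac2{3\tau}.$$
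Note that $\frac1{3\tau}\le\mu(\tau)\le\frac4{3\tau}$, and that $c(\tau)$ and $\rho(t)/\rho(\tau)$ lie in $[1,\frac94]$ for $t\in[\tau,\tau+1]$. By the Cauchy-Schwarz inequality,
$$\int_\tau^{\tau+1}\|x(t)-x\|\,dt\le C\varepsilon\tau\sqrt V,\qquad\int_\tau^{\tau+1}\|p(t)-p\|\,dt\le\frac{C\sqrt V}{\varepsilon\tau}.\tag{3}$$
Since the diameters are at most $1$, we also have, for all $u\in X^f$ and $q\in P^f$,
$$\begin{aligned}
\chi_u(t)&:=\tfrac12\|x(t)-u\|^2-\tfrac12\|x-u\|^2, &|\chi_u(t)|&\le\|x(t)-x\|,\\
\psi_q(t)&:=\tfrac12\|p(t)-q\|^2-\tfrac12\|p-q\|^2, &|\psi_q(t)|&\le\|p(t)-p\|.
\end{aligned}\tag{4}$$

**Lemma 2.2** *For $\tau\ge2$ and $z=(x,p)$, $\tilde z$ in $X^f\times P^f$, it holds that*

*(i) $f(x)-L^*\le3\tau\,\mathcal A(\tau,z)^2$,*

*(ii) $\operatorname{Gap}(z)\le C\,\mathcal A(\tau,z)/(\varepsilon\tau)$ if $\varepsilon\tau\le1$,*

*(iii) $|\mathcal A(\tau,z)-\mathcal A(\tau,\tilde z)|\le C\big(\|z-\tilde z\|_\tau+\varepsilon\big)$,*

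*(iv) $\mathcal A(2,z)^2\le C\varepsilon^2+f(x)-L^*$.*

Proof. Point (i) follows from the lower bound on $\mu$. For (iv), note that $\mu(2)\le1$, and that on $[2,3]$ one has $\|x(t)-x\|\le9\varepsilon^2$ and $\|p(t)-p\|\le1$.

For (ii), the inequalities (1) give
$$L(x(t),q)-L(u,p(t))\le-\chi_u'(t)/\rho(t)-\rho(t)\psi_q'(t).$$
Multiply by $2(\tau+1-t)$, integrate over $[\tau,\tau+1]$, and integrate the right hand side by parts. There are no boundary terms. Using (4) and the Lipschitz property of $L$, we get
$$L(x,q)-L(u,p)\le C\int_\tau^{\tau+1}\Big(\big(1+\rho(\tau)^{-1}\big)\|x(t)-x\|+\big(1+\rho(\tau)\big)\|p(t)-p\|\Big)dt.$$
Since $\rho(\tau)\le1$, point (ii) follows from (3).

For (iii), let $\delta=\|z-\tilde z\|_\tau$. The quantity $\sqrt V$ is a seminorm of the curve, so by (2) the two values of $\sqrt V$ differ by at most $C\delta$. Moreover,
$$\mu(\tau)|f(x)-f(\tilde x)|\le\tfrac4{3\tau}\|x-\tilde x\|\le\tfrac43\varepsilon\delta.$$
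The two values of $\sqrt{\mu(f-L^*)}$ thus differ by at most $C(\varepsilon+\delta)$. The triangle inequality in $\mathbb R^2$ concludes. □

The next lemma is the key step. The metric $\|\cdot\|_t$ is distorted by an unbounded factor as $t$ grows, and (2) allows distances to grow accordingly. Yet $\mathcal A$ hardly increases.

**Lemma 2.3 (Adiabatic inequality)** *For every trajectory and all times $2\le\tau_1\le\tau_2$ in its domain,*
$$\mathcal A(\tau_2,z(\tau_2))\le\mathcal A(\tau_1,z(\tau_1))+C\varepsilon.$$

Proof. Write $V(\tau)=V(\tau,z(\tau))$, $\mathcal A(\tau)=\mathcal A(\tau,z(\tau))$, and
$$\Phi(s,t)=\tfrac12\|x(s)-x(t)\|^2,\qquad\Psi(s,t)=\tfrac12\|p(s)-p(t)\|^2,\qquad\Lambda(t)=L(x(t),p(t))-L^*.$$
Use (1a) at time $s$ with $u=x(t)$, and (1b) at time $t$ with $q=p(s)$. The term $L(x(t),p(s))$ cancels, and for almost every $s$ and $t$,
$$\frac{\partial_s\Phi(s,t)}{\rho(s)}+\rho(t)\,\partial_t\Psi(s,t)\le\Lambda(t)-\Lambda(s).\tag{5}$$

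*Derivative of $V$.* The function $V$ is locally Lipschitz, and $c$ is decreasing. Hence, for almost every $\tau$,
$$V'(\tau)\le\frac{\Phi(\tau,\tau+1)}{\rho(\tau)}+\rho(\tau+1)\Psi(\tau,\tau+1)+\int_\tau^{\tau+1}\left(\frac{c(\tau)}{\rho(t)}\partial_\tau\Phi(\tau,t)+\rho(t)\partial_\tau\Psi(\tau,t)\right)dt.\tag{6}$$
Multiply (5) at $(\tau,t)$ by $\rho(\tau+1)/\rho(t)$, and (5) at $(t,\tau)$ by $\rho(t)/\rho(\tau)$. As $\Phi$ and $\Psi$ are symmetric, this gives
$$\frac{c(\tau)}{\rho(t)}\partial_\tau\Phi(\tau,t)\le-\rho(\tau+1)\,\partial_t\Psi(\tau,t)+\frac{\rho(\tau+1)}{\rho(t)}\big(\Lambda(t)-\Lambda(\tau)\big),$$
$$\rho(t)\,\partial_\tau\Psi(\tau,t)\le-\frac{\partial_t\Phi(\tau,t)}{\rho(\tau)}-\frac{\rho(t)}{\rho(\tau)}\big(\Lambda(t)-\Lambda(\tau)\big).$$
After integration in $t$, the derivatives on the right cancel the first two terms of (6) exactly. Set
$$g(\tau,t)=\frac{(\tau+1)^2}{t^2}-\frac{t^2}{\tau^2},\qquad\text{so that}\qquad\int_\tau^{\tau+1}g(\tau,t)\,dt=-\frac1{3\tau^2}.$$
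We obtain
$$V'(\tau)\le\int_\tau^{\tau+1}g(\tau,t)\Lambda(t)\,dt+\frac{\Lambda(\tau)}{3\tau^2}.\tag{7}$$

*A correcting term.* For $\tau\le t\le\tau+1$, define
$$m(\tau,t)=-\int_{t-1}^\tau g(s,t)\,ds=\frac{t^2}{t-1}-\frac{t^2}\tau-\frac{(\tau+1)^3-t^3}{3t^2}.$$
Direct computation gives
$$m(\tau,\tau+1)=0,\qquad m(\tau,\tau)=\frac1{\tau(\tau-1)}-\frac1{3\tau^2}>0,\qquad\int_\tau^{\tau+1}m(\tau,t)\,dt=\mu(\tau).$$
Since $g$ increases in its first variable, $m(\cdot,t)$ is concave on $[t-1,t]$. It is nonnegative at both ends, hence $m\ge0$. For $1\le s\le t\le s+1$, one has $|g(s,t)|\le3/s$ and $|\partial_tg(s,t)|\le C/s$. Therefore
$$0\le m\le C/\tau,\qquad|\partial_tm|\le C/\tau.\tag{8}$$

Let $M(\tau)=\int_\tau^{\tau+1}m(\tau,t)\Lambda(t)\,dt$. Since $\partial_\tau m=-g$, inequality (7) becomes
$$(V+M)'(\tau)\le-\omega(\tau)\Lambda(\tau),\qquad\omega(\tau)=\frac1{\tau(\tau-1)}-\frac2{3\tau^2}.$$
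Let $e(t)=\frac12\|p(t)-p^*\|^2\in[0,\frac12]$. By (1b) and $L(x(t),p^*)\ge L^*$, we have $-\Lambda\le-\rho e'$. The function $\omega\rho=\varepsilon^2\big(\frac\tau{\tau-1}-\frac23\big)$ is positive, decreasing, and at most $\frac43\varepsilon^2$. An integration by parts yields
$$V(\tau_2)+M(\tau_2)\le V(\tau_1)+M(\tau_1)+\varepsilon^2.\tag{9}$$

*Comparison of $M$ with the primal error.* Fix $\tau$, and let $F=f(x(\tau))-L^*$. We claim that
$$|M(\tau)-\mu(\tau)F|\le C\varepsilon\sqrt{V(\tau)}.\tag{10}$$
First, $\Lambda(t)\le F+\|x(t)-x(\tau)\|$. With (8) and (3), this gives the upper bound on $M$. Next, let $q$ maximize $L(x(\tau),\cdot)$, and take $\psi_q$ as in (4) with base point $z(\tau)$. By (1b),
$$\Lambda(t)\ge F-\|x(t)-x(\tau)\|+\rho(t)\psi_q'(t).$$
Since $\psi_q(\tau)=0$ and $m(\tau,\tau+1)=0$,
$$\left|\int_\tau^{\tau+1}m\rho\,\psi_q'\,dt\right|=\left|\int_\tau^{\tau+1}\partial_t(m\rho)\,\psi_q\,dt\right|\le\frac{C\rho(\tau)}\tau\int_\tau^{\tau+1}\|p(t)-p(\tau)\|\,dt\le C\varepsilon\sqrt{V(\tau)}.$$
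This gives the lower bound on $M$, and proves (10).

Finally, (9) and (10) imply
$$\mathcal A(\tau_2)^2-C\varepsilon\mathcal A(\tau_2)\le\mathcal A(\tau_1)^2+C\varepsilon\mathcal A(\tau_1)+\varepsilon^2.$$
Completing the squares gives $\mathcal A(\tau_2)\le\mathcal A(\tau_1)+(C+1)\varepsilon$. □

## 3. Saddle Point Problems

**3.1 Algorithm** We consider the problem
$$\min_{x\in X^f}\max_{p\in P^f}L(x,p),$$
and Algorithm 4.1 of [BRS07], whose two stepsizes we denote by $\alpha_k$ and $\beta_k$.

**Algorithm 3.1** *Step $0$: let $z_0=(x_0,p_0)\in X^f\times P^f$. Step $k+1$:*
$$x_{k+1}=\Pi_{X^f}\big(x_k+\alpha_k(s_k+w_k)\big),\qquad p_{k+1}=\Pi_{P^f}\big(p_k+\beta_k(r_k+v_k)\big).$$

Here $s_k$ is a descent direction, $r_k$ is an ascent direction, and $w_k,v_k$ are random noises. We write $z_k=(x_k,p_k)$ and $L_k=L(x_k,p_k)$.

The stepsizes depend on two integers $\ell\ge2$ and $n\ge1$. Set
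$$\varepsilon=2^{-\ell},\qquad\kappa=2^{1/n},\qquad\theta=1-\kappa^{-1},\qquad N_j=(4\ell+j-1)n\quad(1\le j\le\ell).$$
Note that $\frac1{2n}\le\theta\le\frac1n$. In the first phase, $0\le k<N_1$, we take
$$\alpha_k=\frac{\kappa^{-k}}{n\varepsilon^2},\qquad\beta_k=\frac1{n\varepsilon^2}.\tag{11a}$$
In the second phase, $N_1\le k<N_\ell$, we let $t_k=2\kappa^{k-N_1}$ and take
$$\alpha_k=\int_{t_k}^{t_{k+1}}\rho=\frac{\kappa^3-1}3\,\varepsilon^2t_k^3,\qquad\beta_k=\int_{t_k}^{t_{k+1}}\frac1\rho=\frac\theta{\varepsilon^2t_k}.\tag{11b}$$
In each phase, both sequences are positive and geometric. Iteration $N_j$ corresponds to the time $2^j$. The ratio $\alpha_k/\beta_k$ goes down from $1$ to about $\varepsilon^4$, and then back to about $1$.

**3.2 Convergence Proof**

**Theorem 3.1** *(i) Assume (H).*

*(ii) Let $(\mathcal F_k)$ be a filtration such that $z_k,s_k,r_k$ are $\mathcal F_k$-measurable. Assume that $-s_k$ is a subgradient of $L(\cdot,p_k)$ at $x_k$, that $r_k$ is a supergradient of $L(x_k,\cdot)$ at $p_k$, and that $\|s_k\|,\|r_k\|\le1$.*

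*(iii) Assume that $w_k,v_k$ are $\mathcal F_{k+1}$-measurable, and that for some $\eta\ge0$ and $\sigma\ge1$,*
$$\|\mathbb E(w_k|\mathcal F_k)\|,\ \|\mathbb E(v_k|\mathcal F_k)\|\le\eta,\qquad\mathbb E(\|w_k\|^2|\mathcal F_k),\ \mathbb E(\|v_k\|^2|\mathcal F_k)\le\sigma^2.\tag{12}$$

*(iv) Assume that the stepsizes are given by (11), with $n\ge\sigma^2\varepsilon^{-4}$ and $\eta\le\varepsilon^2$.*

*Then, from any starting point, the last iterate satisfies*
$$\mathbb E\operatorname{Gap}(z_{N_\ell})\le C\ell\varepsilon.$$
*More generally, for $1\le j\le\ell$,*
$$\mathbb E\operatorname{Gap}(z_{N_j})\le C\ell\,2^{-j},\qquad\mathbb Ef(x_{N_j})-L^*\le C\ell^2\varepsilon^2\,2^j.\tag{13}$$

Proof. The conditional second moments of $s_k+w_k$ and $r_k+v_k$ are at most $4\sigma^2$. By nonexpansiveness of the projections, for all $\mathcal F_k$-measurable $u\in X^f$ and $q\in P^f$,
$$\mathbb E\big(\tfrac12\|x_{k+1}-u\|^2\big|\mathcal F_k\big)\le\tfrac12\|x_k-u\|^2+\alpha_k\big(L(u,p_k)-L_k+\eta\|x_k-u\|+2\sigma^2\alpha_k\big),\tag{14a}$$
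$$\mathbb E\big(\tfrac12\|p_{k+1}-q\|^2\big|\mathcal F_k\big)\le\tfrac12\|p_k-q\|^2+\beta_k\big(L_k-L(x_k,q)+\eta\|p_k-q\|+2\sigma^2\beta_k\big).\tag{14b}$$

*Step 1: the first phase.* We show that
$$\mathbb Ef(x_{N_1})-L^*\le C\ell\varepsilon^2.\tag{15}$$
We use a moving test point, following the analysis of last iterates for minimization in [SZ13, ZG23]. Let $\beta=1/(n\varepsilon^2)$, so that $\beta\sigma^2\le\varepsilon^2$. Define $u_{-1}=x^*$ and $u_k=(1-\theta)u_{k-1}+\theta x_k$. For a fixed $k<N_1$,
$$u_k=\kappa^{-k-1}x^*+\sum_{i=0}^k\lambda_ix_i,\qquad\lambda_i=\theta\kappa^{i-k}.$$
The weights $\lambda_i$ are increasing, with $\lambda_k=\theta$, $\sum\lambda_i\le1$ and $\sum\lambda_i^2\le\theta$.

Let $\tilde v_i=v_i-\mathbb E(v_i|\mathcal F_i)$. Almost surely, for all $q\in P^f$,
$$L(x_i,q)-L_i\le\frac{\|p_i-q\|^2-\|p_{i+1}-q\|^2}{2\beta}+\frac\beta2\|r_i+v_i\|^2+\eta+\langle\tilde v_i,p_i-p_0\rangle+\langle\tilde v_i,p_0-q\rangle.$$
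Sum with the weights $\lambda_i$, using Abel summation for the first term. The fourth term has mean zero, and the last terms add up to at most $\|\sum\lambda_i\tilde v_i\|$. Hence
$$\mathbb E\max_{q\in P^f}\sum_{i=0}^k\lambda_i\big(L(x_i,q)-L_i\big)\le\frac\theta{2\beta}+2\beta\sigma^2+\eta+\sigma\sqrt\theta\le5\varepsilon^2.$$
Set $y_k=\mathbb EL_k-L^*$, $Y_{-1}=0$ and $Y_k=(1-\theta)Y_{k-1}+\theta y_k=\sum_{i\le k}\lambda_iy_i$. By convexity of $L(\cdot,q)$ and $L(x^*,q)\le L^*$, the previous bound gives
$$\mathbb Ef(u_k)-L^*\le Y_k+5\varepsilon^2.\tag{16}$$

Now let $R_k=\mathbb E\|x_k-u_{k-1}\|^2/(2\beta\kappa^{-k})$, and apply (14a) with $u=u_k$. Since $x_k-u_k=\kappa^{-1}(x_k-u_{k-1})$ and $L(u_k,p_k)\le f(u_k)$, we get from (16)
$$\kappa^{-1}R_{k+1}\le\kappa^{-2}R_k+Y_k-y_k+8\varepsilon^2.$$
By definition of $Y_k$, one has $Y_k-y_k=-(Y_k-Y_{k-1})/(\kappa\theta)$. As $1\le\kappa\le2$, it follows that
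$$R_{k+1}+Y_k/\theta\le R_k+Y_{k-1}/\theta+16\varepsilon^2.$$
Sum over $k<N_1=4\ell n$, and use $R_0\le n\varepsilon^2/2$ and (16) once more. With $\bar u=u_{N_1-1}$, this yields
$$R_{N_1}+\frac{\mathbb Ef(\bar u)-L^*}\theta\le70\,\ell n\varepsilon^2.$$
Both terms are nonnegative, and $\beta\kappa^{-N_1}=\varepsilon^2/n$. Therefore
$$\mathbb Ef(\bar u)-L^*\le70\,\ell\varepsilon^2,\qquad\mathbb E\|x_{N_1}-\bar u\|^2\le140\,\ell\varepsilon^4.$$
Since $f$ is $1$-Lipschitz, (15) follows.

*Step 2: one block of the second phase.* Fix $1\le j<\ell$, and let $\tau=2^j$. Let $\hat z=(\hat x,\hat p)$ be the trajectory starting from $z_{N_j}$ at time $\tau$. By Lemma 2.1, it is $\mathcal F_{N_j}$-measurable. We show that
$$\mathbb E\big\|z_{N_{j+1}}-\hat z(2\tau)\big\|_{2\tau}^2\le C\varepsilon^2.\tag{17}$$

For $N_j\le k<N_{j+1}$, we have $\rho\le1$ on $[t_k,t_{k+1}]$ and $t_{k+1}-t_k\le2\tau/n$. Hence
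$$\alpha_k\le\beta_k,\qquad\alpha_k\beta_k\le16\tau^2/n^2.$$
Let $\nu_k=\alpha_k/\beta_k$. It satisfies $\nu_{k+1}=\kappa^4\nu_k$, which we also use as a definition at $k+1=N_\ell$, and $\nu_k\ge\rho(t_k)^2$. Set
$$a_k=\tfrac12\|x_k-\hat x(t_k)\|^2,\qquad b_k=\tfrac12\|p_k-\hat p(t_k)\|^2,\qquad D_k=a_k+\nu_kb_k.$$

Write $(x^+,p^+)=\hat z(t_{k+1})$. On $[t_k,t_{k+1}]$, $\hat x$ moves by at most $\alpha_k$ and $\hat p$ by at most $\beta_k$. Integrating (1) with $(u,q)=(x_k,p_k)$ thus gives
$$\tfrac12\|x_k-x^+\|^2\le a_k+\alpha_k\big(L(x_k,p^+)-L(x^+,p^+)+\alpha_k+2\beta_k\big),$$
$$\tfrac12\|p_k-p^+\|^2\le b_k+\beta_k\big(L(x^+,p^+)-L(x^+,p_k)+2\alpha_k+\beta_k\big).$$
Insert these bounds in (14) with $(u,q)=(x^+,p^+)$, and add (14a) to $\nu_k$ times (14b). All the values of $L$ cancel. Using $\eta\le1\le\sigma$, we are left with
$$\mathbb E(a_{k+1}+\nu_kb_{k+1}|\mathcal F_k)\le D_k+12\sigma^2\alpha_k\beta_k+\eta\alpha_k\big(\sqrt{2a_k}+\sqrt{2b_k}\big).$$
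Since $\nu_k\le1$, the last term is at most
$$2\eta\sqrt{2\alpha_k\beta_kD_k}\le D_k/n+2n\eta^2\alpha_k\beta_k.$$
By assumption (iv), we obtain
$$\mathbb ED_{k+1}\le\kappa^4\Big(\big(1+\tfrac1n\big)\mathbb ED_k+\frac{224\,\varepsilon^4\tau^2}n\Big).$$
The block has $n$ steps, $\kappa^{4n}=16$, and $D_{N_j}=0$. Hence $\mathbb ED_{N_{j+1}}\le C\varepsilon^4\tau^2$. The squared norm in (17) is at most $2D_{N_{j+1}}/\rho(2\tau)$, which proves (17).

*Step 3: conclusion.* Let $A_j=\big(\mathbb E\,\mathcal A(2^j,z_{N_j})^2\big)^{1/2}$. By (15) and Lemma 2.2(iv), $A_1\le C\sqrt\ell\,\varepsilon$. With the notation of Step 2, Lemma 2.2(iii) and Lemma 2.3 give
$$\mathcal A(2\tau,z_{N_{j+1}})\le\mathcal A(\tau,z_{N_j})+C\varepsilon+C\big\|z_{N_{j+1}}-\hat z(2\tau)\big\|_{2\tau}.$$
By (17) and Minkowski's inequality, $A_{j+1}\le A_j+C\varepsilon$. Thus $A_j\le C\ell\varepsilon$ for all $j\le\ell$. Points (ii) and (i) of Lemma 2.2 now give (13). □

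**Corollary 3.1 (Rate)** *Under assumptions (i)–(iii) of Theorem 3.1, let $N\ge2\sigma^2$ and $\eta\le\sigma/\sqrt N$. There are positive deterministic stepsizes, depending only on $N$ and $\sigma$, such that*
$$\mathbb E\operatorname{Gap}(z_N)\le C\Big(\frac{\sigma^2}N\Big)^{1/4}\ln^{5/4}\Big(\frac N{\sigma^2}\Big).$$

Proof. Let $\ell\ge2$ be the largest integer with $5\ell\lceil\sigma^216^\ell\rceil\le N$. If there is none, then $N/\sigma^2\le C$, and the bound follows from $\operatorname{Gap}\le2$. Otherwise,
$$\sigma^2/N\le\varepsilon^4\le C\ell\sigma^2/N,\qquad\ell\le\ln(N/\sigma^2).$$
Use (11) with $n=\lceil\sigma^216^\ell\rceil$ for the last $N_\ell$ steps, and any positive stepsizes before. Theorem 3.1 applies, since its starting point is arbitrary. □

**Corollary 3.2 (Vanishing bias and growing variance)** *Assume (i)–(iii) of Theorem 3.1, with $\eta,\sigma$ replaced at step $k$ by deterministic numbers $\eta_k,\sigma_k$. Assume that $(\eta_k)$ is nonincreasing with limit $0$, that $(\sigma_k)$ is nondecreasing, and that $\sigma_k^2/k\to0$.*

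*Then there are positive deterministic stepsizes and a set $\mathbb K\subset\mathbb N$ of density one, depending only on $(\eta_k)$ and $(\sigma_k)$, such that almost surely $\operatorname{Gap}(z_k)\to0$ along $\mathbb K$. In particular, almost surely, all weak cluster points of $(z_k)_{k\in\mathbb K}$ are saddle points.*

Proof. For $\ell\ge2$, choose inductively $k_\ell>2k_{\ell-1}$ (with $k_1=1$) so large that
$$\eta_{k_\ell}\le4^{-\ell},\qquad5\ell n_\ell\le k_\ell/\ell,\qquad\text{where }n_\ell=\lceil\sigma_{2k_\ell}^216^\ell\rceil.$$
Start the schedule (11) with parameters $(\ell,n_\ell)$ at iteration $k_\ell$. These runs are disjoint. The first $\ell$ of them occupy at most $\sum_{j\le\ell}k_j/j=o(k_\ell)$ iterations, so the set $\mathbb K$ of the other iterations has density one.

For $k\in\mathbb K$, take $\alpha_k=\beta_k=2^{-k}/\sigma_k$. The total length of these steps has finite expectation. By Theorem 3.1, the expected gaps at the ends of the runs are at most $C\ell2^{-\ell}$, and are therefore summable. Since the gap is Lipschitz, it tends to zero almost surely along $\mathbb K$. Being convex and continuous, it is weakly lower semicontinuous, which gives the last claim. □

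**Remark 3.1 (General constants)** *Suppose that the diameters are at most $D_x,D_p$, and that the subgradients and supergradients are bounded by $G_x,G_p$. Set $B=\max(G_xD_x,G_pD_p)$. Dividing $x$ by $D_x$, $p$ by $D_p$ and $L$ by $B$ restores (H). The stepsizes (11) are then multiplied by $D_x^2/B$ and $D_p^2/B$, the noises are measured in the units $B/D_x$ and $B/D_p$, and the error bounds are multiplied by $B$.*

**Remark 3.2 (The second phase on an example)** *For $L=xp$, away from the boundary, the dynamics of Section 2 read $p''+\frac2tp'+p=0$ and $x=\rho p'$. A typical solution has $p(t)=\frac{\sin t}t$ and $x(t)\approx\varepsilon^2t\cos t$. Primal accuracy is thus traded for dual accuracy at constant product, as in (13), and the two amplitudes meet at $t=1/\varepsilon$.*

**3.3 Comparison with existing results** To our knowledge, Theorem 3.1 is the first bound on the duality gap of the last iterate of Algorithm 3.1, with positive stepsizes, that tends to zero for every function satisfying (H). It is consistent with the negative result of [SA25], which concerns unconstrained problems. Here the projections do the work, even when they are inactive at the solution.

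Separating the two time scales is an old idea. It has been used to obtain guarantees for the slow variable (see, e.g., [BR12, DFG20, LJJ20]), and our first phase belongs to this family. Its geometric decrease of the stepsize is in the spirit of [JNN19]. The comparison of a discrete scheme with a continuous trajectory in Step 2 is also classical for a fixed metric [PS09]. The new elements are the return to equal stepsizes, which makes both variables accurate at the same iterate, and Lemma 2.3, which justifies it.

Averaged iterates have a gap of order $N^{-1/2}$ [NJLS09], so we do not improve the oracle complexity of saddle point problems. Our results determine the accuracy of the iterate itself, and Section 4 shows that its slower rate is unavoidable for deterministic nonnegative stepsizes.

Finally, compared with [BRS07], we assume bounded sets and bounded subgradients, where they allow unbounded sets and linear growth. In exchange, we control the full duality gap.

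**3.4 Application to closed loop problems** Let $\boldsymbol\xi$ be a random variable, and let $X$ and $P$ be spaces of square integrable functions of $\boldsymbol\xi$ with values in finite dimensional spaces. Consider
$$\min_{x\in X^f}J(x):=\mathbb E\,j(x(\boldsymbol\xi),\boldsymbol\xi)\quad\text{s.t.}\quad\Theta(x):=h(x(\boldsymbol\xi),\boldsymbol\xi)\le0\ \text{ a.s.}$$
The set $X^f$ is bounded, closed and convex, and may include measurability constraints. We assume that $j$ and the components of $h$ are convex and uniformly Lipschitz in their first argument, and square integrable when this argument is zero. We also assume that the Lagrangian
$$L(x,p)=J(x)+\langle p,\Theta(x)\rangle$$
has a saddle point on $X^f\times\{p\ge0\}$ with $\|p^*\|\le R$, for a known $R>0$.

Take $P^f=\{p\ge0:\|p\|\le2R\}$. Then (H) holds after the scaling of Remark 3.1, and $L^*$ is the optimal value $J^*$. Moreover,
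$$f(x)=J(x)+2R\|\Theta(x)_+\|,\qquad J(x)+R\|\Theta(x)_+\|\ge J^*.$$
It follows that
$$\max\big\{J(x)-J^*,\ R\|\Theta(x)_+\|,\ J^*-d(p)\big\}\le\operatorname{Gap}(x,p).$$
By Theorem 3.1, the last feedback is thus nearly optimal and nearly feasible, and the last price is nearly optimal for the dual problem. This includes linear costs and constraints, for which no strong convexity is available. The kernel estimates of the directions described in [BRS07] can be used whenever their bias and variance satisfy (12), with the bounds in (iv), along the iterates.

## 4. Lower Bounds

**4.1 A bilinear problem** A single problem suffices. Take
$$X^f=P^f=[-\tfrac12,\tfrac12],\qquad L(x,p)=xp,\qquad z_0=(\tfrac12,\tfrac12).\tag{18}$$
The directions are $s_k=-p_k$ and $r_k=x_k$. The noises $w_k,v_k$ are independent centered Gaussian variables of variance $\sigma^2\ge1$. Assumptions (i)–(iii) of Theorem 3.1 hold with $\eta=0$. The primal and dual errors are $|x|/2$ and $|p|/2$.

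Whenever $z_{k+1}$ is interior to the square, the projection has not acted, and
$$z_{k+1}=T_kz_k+\Gamma_k\zeta_k,\qquad T_k=I+\Gamma_kQ,\tag{19}$$
where
$$\Gamma_k=\begin{pmatrix}\alpha_k&0\\0&\beta_k\end{pmatrix},\qquad Q=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad\zeta_k=\begin{pmatrix}w_k\\v_k\end{pmatrix}.$$
For nonnegative stepsizes, $\det T_k=1+\alpha_k\beta_k\ge1$.

**4.2 Optimality Proof**

**Theorem 4.1** *Run Algorithm 3.1 on problem (18), with arbitrary deterministic nonnegative stepsizes.*

*(i) If $N\ge1$, $0<a,b\le\frac1{50}$ and $ab\le\frac\sigma{250\sqrt N}$, then*
$$\mathbb P\big(|x_N|<a\text{ and }|p_N|<b\big)\le\tfrac12.$$

*(ii) If $N\ge\sigma^2$, then $\mathbb E\operatorname{Gap}(z_N)\ge\frac1{200}(\sigma^2/N)^{1/4}$.*

*(iii) If all stepsizes are positive, then $\mathbb P\big(\operatorname{Gap}(z_k)\to0\big)=0$.*

Proof. (i) The idea is that a product of the matrices $T_k$ which strongly contracts one direction must expand another, and then amplifies the noise. Let $H=\operatorname{diag}(1/a,1/b)$, and for $0\le j\le N$ set
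$$M_j=HT_{N-1}\cdots T_j,\qquad Z_j=\sum_{k=j}^{N-1}M_{k+1}\Gamma_k\zeta_k,\qquad S_j=\mathbb E\|Z_j\|^2=\sigma^2\sum_{k=j}^{N-1}\|M_{k+1}\Gamma_k\|_F^2.$$
Here $M_N=H$, and $\|\cdot\|_F$ is the Frobenius norm. The sequence $(S_j)$ is nonincreasing, with $S_N=0$. Let $i$ be the first index such that $S_i\le25$. This index is deterministic.

By (19), $M_k-M_{k+1}=M_{k+1}\Gamma_kQ$. For $j\ge i$, summation and the Cauchy-Schwarz inequality give
$$\|M_j\|\le\frac1{\min(a,b)}+\frac{5\sqrt N}\sigma.$$
Since $\det M_j\ge1/(ab)$, the smallest singular value of $M_j$ is at least
$$\Big(\max(a,b)+5ab\sqrt N/\sigma\Big)^{-1}\ge25.\tag{20}$$
Moreover, the $Z_j$ are partial sums, in reverse order, of independent centered vectors. By Kolmogorov's maximal inequality,
$$\mathbb P\Big(\max_{i\le j\le N}\|Z_j\|\ge10\Big)\le\frac14.\tag{21}$$

Let $E$ be the event $\{Hz_N\in(-1,1)^2\}$, whose probability is to be bounded. Let $B$ be the event that some $z_j$ with $i\le j\le N$ lies on the boundary of the square. We distinguish two cases.

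- On $B$, let $j$ be the last such index. Then (19) holds for $j\le k<N$, so that $Hz_N=M_jz_j+Z_j$. By (20) and $\|z_j\|\ge\frac12$, we have $\|M_jz_j\|\ge12.5$. On $E$, this forces $\|Z_j\|\ge10$. By (21), $\mathbb P(E\cap B)\le\frac14$.

- The complement $B^c$ is empty if $i=0$, since $z_0$ is on the boundary. If $i\ge1$, then on $B^c$ we have $Hz_N=M_{i-1}z_{i-1}+Z_{i-1}$. The Gaussian vector $Z_{i-1}$ is independent of $z_{i-1}$, and one of its coordinates has variance greater than $25/2$. Bounding the density of this coordinate gives
$$\mathbb P(E\cap B^c)\le\mathbb P\big(M_{i-1}z_{i-1}+Z_{i-1}\in(-1,1)^2\big)\le\frac2{\sqrt{25\pi}}<\frac14.$$

This proves (i).

(ii) Apply (i) with $a=b=\frac1{50}(\sigma^2/N)^{1/4}$. With probability at least $\frac12$, the gap is at least $a/2$.

(iii) For $j\in\mathbb N$, let $(z_k^j)_{k\ge j}$ be the solution of the unprojected recursion (19) with $z_j^j=z_j$. If $\operatorname{Gap}(z_k)\to0$, then $z_k\to0$ and the projection eventually stops acting. Hence $z_k^j\to0$ for some $j$.

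Fix $j$. Conditionally on $z_j$, the vector $z_{j+1}^j$ has a density bounded by $K_j=(2\pi\sigma^2\alpha_j\beta_j)^{-1}$. Neither a linear map of determinant at least $1$ nor the addition of an independent vector increases this bound. Therefore $\mathbb P(\|z_k^j\|\le\delta)\le K_j\pi\delta^2$ for all $k>j$ and $\delta>0$. By Fatou's lemma, $\mathbb P(z_k^j\to0)\le K_j\pi\delta^2$. Letting $\delta\to0$ and taking the union over $j$ completes the proof. □

**Remark 4.1 (Sharpness)** *Point (ii) matches Corollary 3.1 up to the logarithmic factor. For $n=\lceil\sigma^2\varepsilon^{-4}\rceil$, the product of the two bounds in (13) is $\sigma/\sqrt{N_j}$ up to logarithms, so point (i) shows that the whole tradeoff between the primal and dual errors is sharp in the same sense. Point (iii) shows that the set $\mathbb K$ of Corollary 3.2 cannot be replaced by $\mathbb N$.*

**Remark 4.2 (Random stepsizes)** *By conditioning, Theorem 4.1 extends to random stepsizes which are independent of the noises. It does not cover stepsizes computed from past observations.*

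## 5. Conclusions

On bounded sets and with bounded subgradients, the oscillation of the Arrow-Hurwicz algorithm can be removed at a prescribed horizon by varying the ratio of two positive stepsizes. Two geometric phases make the last iterate an approximate saddle point of any such convex-concave function, under noises with bounded variance and small bias. The resulting rate $N^{-1/4}$ is optimal up to logarithms among deterministic nonnegative stepsizes.

We have not determined the exact power of the logarithm, nor the best rate for smooth functions with exact gradients.
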